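\documentclass[11pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Jopt}{\bar{J}^{\text{opt}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Worst-case Energy Loss of Linear Threshold Scheduling over Fading Channels with a Hard Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The limits of a class of delay-constrained schedulers are determined. To deliver $B$ bits within $T$ slots of an i.i.d.\ fading channel using causal channel knowledge, Lee and Jindal proposed a bit allocation that is linear in the queue length and in the logarithm of the channel gain, with one threshold per slot. It is optimal for $T=2$. We show that for every $T\ge3$ and $B>0$ there is a fading distribution on which every choice of thresholds, even an adaptive one, uses at least $2^{\kappa_TB}/T^2$ times the expected energy of the optimal causal scheduler. The exponent is explicit, with $\kappa_3=1/8$ and $\kappa_T\to1/3$, so that for long deadlines the worst-case loss grows by about 1~dB per bit. Queue-dependent thresholds attain this exponent for every $T$. Thresholds precomputed by a scalar recursion lose at most a factor $\frac32\,2^{B/3}$ for every $T$ and every distribution with finite mean inverse gain. For thresholds that depend on the channel statistics but not on $B$, the best exponent is also found for every $T$, and it tends to $1$. Finally, for $T\ge3$, no scheduler designed from finitely many fractional moments has a bounded worst-case loss.
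\end{abstract}

\section{Introduction}

A transmitter that faces a deadline has to decide how much of its packet to send before it knows whether a better channel will come. Dynamic programming gives the decision that minimizes expected energy, but in general only as a numerical table. A formula with a few parameters is easier to implement and to understand, and one would like to know how much energy it gives away.

In this paper we answer this question, in the worst case over fading distributions, for the formula of Lee and Jindal \cite{LJ09}. A packet of $B$ bits is due within $T$ slots. When $t$ slots and $\beta_t$ bits remain and the channel gain is $g_t$, their scheduler serves
\begin{equation}\label{eq:rule}
b_t=\left\langle\frac1t\beta_t+\frac{t-1}{t}\log_2\frac{g_t}{\eta_t}\right\rangle_0^{\beta_t}
\end{equation}
bits. The thresholds $\eta_t$ are the only design freedom. Two choices are proposed in \cite{LJ09}, and it is suggested there that the better one could be improved further. We determine how far any choice can go.

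\subsection{Prior Work}

Fu, Modiano and Tsitsiklis \cite{FMT06} posed the single-packet problem as a dynamic program. For transmission at the Gaussian channel capacity, \cite{LJ09} shows that \eqref{eq:rule} is optimal when $T=2$. For longer deadlines it builds two threshold sequences, Suboptimal~I and~II, from fractional moments of $1/g$, and evaluates them numerically for truncated exponential fading. It also derives the best \emph{one-shot} scheduler, which uses a single slot. Optimal policies for monomial energy costs are derived in \cite{LJ08}.

The closest later work is \cite{LJ13}. For a fixed distribution with a continuous density on a compact interval, it proves that Suboptimal~II becomes optimal as $B\to\infty$. It also proves that the one-shot scheduler becomes optimal as $B\to0$, and that a fixed water level does so as $B$ and $T$ grow in proportion. In each limit the distribution is held fixed. The only distribution-free guarantee that we know of follows from the linear bounds on the energy function in \cite{LJ13}: the one-shot scheduler is within a factor $2^B$ of the optimum. We know of no earlier lower bound that covers all thresholds in \eqref{eq:rule}.

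Worst-case ratios for sequential cost minimization are studied under the name of prophet inequalities, for one indivisible purchase in \cite{EHLM17}\cite{LM22}\cite{LW26} and for a divisible purchase with monomial costs in \cite{QVW24}. The benchmark there is non-causal. Ours is the optimal causal policy, so the whole loss is due to the form of the scheduler. This benchmark is used for maximization problems in \cite{PPSW21}\cite{OSS26}. We borrow two general devices from this literature. Rare and very large costs appear in the lower bounds of \cite{EHLM17}, and distributions with matching moments appear in \cite{Barak25}\cite{CRZ26}.

\subsection{Summary of Contribution}

Let $R$ be the ratio of the expected energy of a scheduler to that of the optimal causal scheduler. Our main result is that, for all $T\ge3$ and $B>0$,
\begin{equation}\label{eq:main}
\frac{2^{\kappa_TB}}{T^2}\;\le\;\sup_{\text{distributions}}\;\inf_{\text{thresholds}}R\;\le\;\min\left\{(1+B)\,2^{\kappa_TB},\;\tfrac32\,2^{B/3}\right\},
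\end{equation}
where $\kappa_T$ is an explicit constant with $\frac13-\frac1T\le\kappa_T<\frac13$. The supremum is over distributions with $\E[1/g]<\infty$. The thresholds may depend on the distribution, on $B$, and on the past. The bound $\frac32\,2^{B/3}$ is achieved by thresholds that are computed in advance from a scalar recursion.

The thresholds of \cite{LJ09} use less information than this, and we also find what that costs. If the thresholds depend on the distribution but not on $B$ or the past, the best exponent is an explicit constant $\zeta_T$ that tends to $1$. It is achieved by inserting the one-shot thresholds into \eqref{eq:rule}. If only finitely many fractional moments are used, as in Suboptimal~I and~II, the worst-case loss is infinite for every $T\ge3$ and $B>0$.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:lower} gives the lower bound and Section~\ref{sec:upper} the schedulers that match it. Section~\ref{sec:stat} treats thresholds based on the channel statistics alone, and Section~\ref{sec:concl} concludes. The theorems are proved in the appendices.

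\emph{Notations:} We write $\langle x\rangle_0^\beta=\min\{\max\{x,0\},\beta\}$ and $x^+=\max\{x,0\}$. Expectation is denoted by $\E$.

\section{Problem Formulation}\label{sec:model}

We use the model of \cite{LJ09}. Slots are numbered $t=T,\ldots,1$. The gains $g_t>0$ are i.i.d.\ with distribution $F$, and $g_t$ is revealed at the start of slot $t$. Serving $b$ bits in that slot takes energy $(2^b-1)/g_t$. The queue starts at $\beta_T=B$ and obeys $\beta_{t-1}=\beta_t-b_t$, where $0\le b_t\le\beta_t$ and $b_1=\beta_1$. The fractional moments are $\nu_m=(\E[g^{-1/m}])^m$. We always assume $\nu_1<\infty$, and we call $F$ \emph{smooth} if it has a continuous density with compact support in $(0,\infty)$.

The least expected energy needed to serve $\beta$ bits causally in $t$ slots is given by
\begin{equation}\label{eq:dp}
\Jopt_1(\beta)=\nu_1(2^\beta-1),\qquad
\Jopt_t(\beta)=\E\left[\min_{0\le b\le\beta}\left(\frac{2^b-1}{g}+\Jopt_{t-1}(\beta-b)\right)\right].
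\end{equation}
A scheduler with expected energy $\bar J_T(B)$ has \emph{loss} $R=\bar J_T(B)/\Jopt_T(B)$.

A \emph{threshold scheduler} uses \eqref{eq:rule} for $t\ge2$, with $\eta_t>0$ selected before $g_t$ is revealed. The selection may depend on $F$, $T$, $B$, the queue, the past gains, and private randomness.

The one-shot scheduler of \cite{LJ09} sends the packet in the first slot with $g_t>1/\omega_t$, or else in the last slot, where
\begin{equation}\label{eq:omega}
\omega_2=\nu_1,\qquad\omega_{t+1}=\E\left[\min\{1/g,\omega_t\}\right].
\end{equation}

\section{Lower Bound for Threshold Scheduling}\label{sec:lower}

The lower bound uses one property of \eqref{eq:rule}. While the whole packet is still unserved,
\begin{equation}\label{eq:window}
b_t=0\quad\text{if } g_t\le2^{-B/(t-1)}\eta_t,\qquad\qquad b_t=B\quad\text{if } g_t\ge2^B\eta_t.
\end{equation}
The packet is therefore split only within a window of gains whose endpoints have ratio $2^{Bt/(t-1)}$. The threshold moves this window but cannot widen it. For the optimal scheduler the corresponding ratio can be as large as $2^{2B}$. The two values agree only at $t=2$.

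\subsection{An Example for $T=3$}

A channel with three states already shows the effect. Let $s=2^{B/4}\ge2$. The gain is $s^{-3}$ with probability $s^{-3}$, it is $s^{-14}$ with probability $s^{-7}$, and otherwise it is $s^3$. Then $s^7\le\nu_1\le s^7+2$.

If $\eta_3\le1/s$, the scheduler sends everything when $g_3=s^3$, which contributes at least $\frac12s^{-3}(s^4-1)$ to the expected energy. If $\eta_3>1/s$, it sends nothing when $g_3=s^{-3}$. With probability $s^{-6}$ we have $g_3=g_2=s^{-3}$. Since $2^Bs^3\le\nu_1$, the cheapest continuation is then to send everything in slot 2, and this contributes $s^{-3}(s^4-1)$. In both cases the expected energy is at least $15s/32$.

Now consider sending $7B/8$, $B/8$ or $0$ bits in the first slot, according as $g_3$ is $s^3$, $s^{-3}$ or $s^{-14}$. The remaining $\beta$ bits are sent in slot 2, or in slot 1 if $g_2=s^{-14}$, at an expected cost of at most $3\cdot2^\beta$. The three values of $g_3$ contribute at most $4\sqrt s$, $4\sqrt s$ and $3s^{-3}$, for a total below $9\sqrt s$. Hence every threshold scheduler has $R\ge2^{B/8}/20$ on this channel.

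\subsection{Lower Bound for $T\ge3$}

With more slots the same choice can be forced on the scheduler repeatedly. For a parameter $\kappa\ge0$ define
\begin{equation}\label{eq:r}
r_1=0,\qquad r_t=\max\left\{r_{t-1},\;\frac12\left(r_{t-1}+1-\frac1{t-1}\right)-\kappa\right\},\quad t\ge2.
\end{equation}

\begin{proposition}\label{prop:kappa}
For $T\ge3$ the equation $r_T=\kappa$ has a unique solution $\kappa_T$. It is positive and satisfies $\frac13-\frac1T\le\kappa_T<\frac13$.
\end{proposition}
\begin{IEEEproof}
The quantity $r_T$ is continuous and nonincreasing in $\kappa$. At $\kappa=0$ we have $r_T\ge r_3=1/4$, and at $\kappa=1/3$ induction gives $r_t<1/3$. So there is a unique solution, and it lies in $(0,1/3)$. The inequality $r_t\ge1-2\kappa-3/t$ holds at $t=2$. If it holds at $t-1\ge2$, then $r_t\ge1-2\kappa-2/(t-1)\ge1-2\kappa-3/t$. Taking $t=T$ gives the lower bound.
\end{IEEEproof}

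From now on $r_t$ is evaluated at $\kappa=\kappa_T$, and we set $c_t=1-\kappa_T+r_t$. Thus $0=r_2\le r_3\le\cdots\le r_T=\kappa_T$ and $c_T=1$.

\begin{theorem}\label{thm:lower}
For every $T\ge3$ and $B>0$ there is a smooth distribution on which every threshold scheduler has
\[
R\ge\frac{2^{\kappa_TB}}{T^2}.
\]
The same bound holds for every causal scheduler that obeys \eqref{eq:window} whenever $t\ge2$ and $\beta_t=B$, for some $\eta_t$ selected before $g_t$ is revealed.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

The second statement covers the one-shot scheduler and the waterfilling rule $b_t=\langle\log_2(g_t/\eta_t)\rangle_0^{\beta_t}$. It therefore applies to all three forms studied in \cite{LJ13}, and to any scheduler that picks one of them before each slot.

\section{Schedulers with the Best Worst-case Exponent}\label{sec:upper}

Both schedulers in this section use the optimal threshold $\eta_2=1/\nu_1$ in slot 2. The first shows that $\kappa_T$ is the exact exponent for each deadline. The second is much simpler to compute and has the limiting exponent $1/3$.

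\subsection{Queue-dependent Thresholds}

Let $P_t(\beta)=(\Jopt_t)'(\beta)/\ln2$ be the optimal marginal energy. For $t\ge3$ set
\begin{equation}\label{eq:adaptive}
\frac1{\eta_t}=2^{\kappa_T\beta_t}\min\left\{P_{t-1}(r_t\beta_t),\;2^{-\beta_t/(t-1)}P_{t-1}(c_t\beta_t)\right\}.
\end{equation}

\begin{theorem}\label{thm:adaptive}
For every $T\ge3$, $B>0$ and $F$ with $\nu_1<\infty$, the thresholds \eqref{eq:adaptive} give $R\le(1+B)\,2^{\kappa_TB}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:adaptive}.
\end{IEEEproof}

\subsection{Precomputed Thresholds}

The next scheduler does not require the solution of \eqref{eq:dp}. Define
\begin{equation}\label{eq:rho}
\rho_1=2^{B/3}\nu_1,\qquad
\rho_t=\E\left[\min\left\{\rho_{t-1},\;\sqrt{\frac{\rho_{t-1}}{g}},\;\frac{2^{B/3}}{g}\right\}\right],
\end{equation}
and for $t\ge3$ set
\begin{equation}\label{eq:fixed}
\frac1{\eta_t}=2^{\frac B3\cdot\frac{t-2}{t-1}}\,\rho_{t-1}.
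\end{equation}
This takes one expectation per slot. At $B=0$ the recursion \eqref{eq:rho} reduces to the one-shot recursion \eqref{eq:omega}.

\begin{theorem}\label{thm:fixed}
For every $T\ge2$, $B>0$ and $F$ with $\nu_1<\infty$, the thresholds \eqref{eq:fixed} give $R\le\frac32\,2^{B/3}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fixed}.
\end{IEEEproof}

\subsection{Remarks on the Bounds}

\subsubsection{Fixed Spectral Efficiency}
Theorems \ref{thm:lower}--\ref{thm:fixed} give \eqref{eq:main}. Suppose that $B$ and $T$ grow with $B/T$ fixed. Since $\kappa_TB\ge B/3-B/T$, the worst-case loss of the best thresholds is
\[
\frac{10\log_{10}2}{3}\,B+O(\log B)\ \text{dB},
\]
or $1.003$~dB per bit to first order. The precomputed thresholds achieve this value. In this regime, adapting the thresholds to the queue or to past gains improves the worst case by at most $O(\log B)$~dB.

\subsubsection{Scope}
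The distribution in Theorem~\ref{thm:lower} depends on $B$ and $T$, and it has very deep and very rare fades. The theorem is thus consistent with the simulations of \cite{LJ09} and with the limits of \cite{LJ13}. It shows that those conclusions do not hold uniformly over distributions. For example, at $B=T=50$ Suboptimal~II is nearly optimal for the channel simulated in \cite{LJ09}, whereas Theorem~\ref{thm:lower} gives a channel on which all thresholds lose more than 15~dB. The schedulers of this section are designed for the worst case, and on mild fading they can be worse than Suboptimal~II.

\section{Thresholds from Channel Statistics Alone}\label{sec:stat}

\subsection{One-shot Thresholds}

In \cite{LJ09} one threshold sequence serves all packet sizes. For a given $T$, call a map from $F$ to constants $(\eta_2,\ldots,\eta_T)$ a \emph{statistical rule}, and let $W(B)$ be the supremum of its loss over smooth $F$ at packet size $B$. Let $\zeta_T$ be the unique solution of
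\begin{equation}\label{eq:zeta}
\zeta=\sum_{k=1}^{T-1}\left(1-\zeta-\frac1k\right)^+.
\end{equation}
For each $\zeta<1$ the right side diverges as $T\to\infty$, so $\zeta_T\to1$.

\begin{theorem}\label{thm:stat}
Let $T\ge3$.
\begin{enumerate}
\item[(a)] With $\eta_t=1/\omega_t$ in \eqref{eq:rule}, $R\le2^{\zeta_TB}$ for every $B>0$ and every $F$ with $\nu_1<\infty$.
\item[(b)] Every statistical rule satisfies, for all $0<B_0\le B$,
\[
W(B_0)\,W(B)\ge\frac{2^{\zeta_TB-B_0}}{8T^2}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:stat}.
\end{IEEEproof}

By (b), a statistical rule whose worst-case loss is finite at even one packet size has exponent at least $\zeta_T$. By (a), this exponent is achieved by combining the allocation formula of \cite{LJ09} with the thresholds derived there for the one-shot problem. Table~\ref{tbl} lists both exponents. For comparison, the one-shot scheduler itself loses $(2^B-1)/(T(2^{B/T}-1))$ on a constant channel, which has exponent $1-1/T$.

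\begin{table}[t]
\centering
\caption{Best achievable value of $\lim_{B\to\infty}\frac1B\log_2(\text{worst-case loss})$}\label{tbl}
\begin{tabular}{|l||c|c|c|c|c|c|}
\hline
thresholds may depend on & $T=3$ & $T=4$ & $T=5$ & $T=10$ & $T=50$ & $T\to\infty$\\ \hline\hline
$F$, $B$ and the past ($\kappa_T$) & $1/8$ & $11/60$ & $29/132$ & $0.290$ & $0.326$ & $1/3$\\ \hline
$F$ only ($\zeta_T$) & $1/4$ & $7/18$ & $23/48$ & $0.715$ & $0.938$ & $1$\\ \hline
\end{tabular}
\end{table}

\subsection{Fractional Moments}

Suboptimal~I depends on $F$ only through $\nu_1$, and Suboptimal~II only through $\nu_1,\ldots,\nu_{T-1}$. For $T=2$ this information determines the optimal scheduler. For longer deadlines it gives no guarantee, whatever the form of the scheduler.

\begin{theorem}\label{thm:moments}
Let $T\ge3$, $B>0$, $N\ge1$ and $K>0$. There are two smooth distributions with the same $\nu_1,\ldots,\nu_N$ such that every causal scheduler has $R\ge K$ on at least one of them. In particular, Suboptimal~I and~II have $W(B)=\infty$ for every $B>0$.
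\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:moments}.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

We studied how close the allocation \eqref{eq:rule} can come to optimal causal scheduling in the worst case over i.i.d.\ fading. From three slots onward the loss is exponential in the packet size, because the range of gains over which the packet is split is too narrow. We found the exact exponent for every deadline, both for unrestricted thresholds and for thresholds based on the channel statistics alone. A scalar recursion attains the limiting exponent $1/3$.

For thresholds that are precomputed from $F$ and $B$ at a fixed $T$, our results only place the exponent between $\kappa_T$ and $\min\{1/3,\zeta_T\}$. It would also be interesting to know how much is gained when the weight $(t-1)/t$ is tuned along with the threshold, since the weight controls the width of the window.

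\appendices

\section{Marginal Energy and a Comparison Lemma}\label{app:marginal}

In all appendices $B$, $\beta$ and $b$ are measured in nats, so powers of $2$ become powers of $e$. We write $y=-\ln g$, $\theta_t=-\ln\eta_t$ and $v_t=\ln(\Jopt_t)'$. When slot $t$ is under discussion, $k=t-1$ and $v=v_{t-1}$. The first lemma restates the optimality condition of \cite{LJ09}\cite{LJ13} in a max-min form and adds bounds on the slope.

\begin{lemma}\label{lem:opt}
The function $\Jopt_t$ is continuously differentiable on $[0,\infty)$, $v_t(0)=\ln\omega_{t+1}$, and
\begin{equation}\label{eq:slope}
\frac{x-x'}{t}\le v_t(x)-v_t(x')\le x-x',\qquad0\le x'\le x.
\end{equation}
For $t\ge2$ we have $e^{v_t(x)}=\E[e^{u_t(x,y)}]$, where
\begin{equation}\label{eq:u}
u_t(x,y)=\max_{0\le x'\le x}\min\{v_{t-1}(x'),\;y+x-x'\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $t=1$, $v_1(x)=\ln\nu_1+x$. Let $t\ge2$ and assume the claims for $t-1$, so that $\Jopt_{t-1}$ is convex. Fix $y$, and put $v^{-1}(u)=0$ for $u\le v(0)$. The map $u\mapsto(u-y)^++v^{-1}(u)$ takes $[\min\{y,v(0)\},\infty)$ onto $[0,\infty)$ with difference quotients in $[1,t]$. Its inverse $u=u(x)$ has difference quotients in $[1/t,1]$.

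Put $b=(u-y)^+$ and $x^*=v^{-1}(u)$, so that $b+x^*=x$. The number $e^u$ is a subgradient of $e^y(e^b-1)$ at $b$ and of $\Jopt_{t-1}$ at $x^*$, both regarded as convex functions on $[0,\infty)$. Hence this split attains the minimum in \eqref{eq:dp}, and $e^{u(x)}$ is a subgradient of that minimum as a function of $x$. The minimum therefore equals $\int_0^xe^{u(z)}dz$. Taking expectations gives $(\Jopt_t)'(x)=\E[e^{u(x)}]$, and the bounds $e^{(x-x')/t}\le e^{u(x)}/e^{u(x')}\le e^{x-x'}$ give \eqref{eq:slope}.

At $x=0$ we have $u=\min\{y,v(0)\}$, which gives \eqref{eq:u} and $v_t(0)=\ln\omega_{t+1}$. Let $x>0$. Then $v(x^*)\ge u$ with equality if $x^*>0$, and $y+b\ge u$ with equality if $b>0$. So the minimum in \eqref{eq:u} equals $u$ at $x'=x^*$ and is smaller at every other $x'$.
\end{IEEEproof}

Integrating \eqref{eq:slope} gives
\begin{equation}\label{eq:Jbounds}
x\,\omega_{t+1}\le\Jopt_t(x)\le(e^x-1)\,\omega_{t+1},\qquad\Jopt_t(x)\ge(1-e^{-x})\,e^{v_t(x)}.
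\end{equation}

Now consider a threshold scheduler in which $\theta_t$ is a continuous function of the queue $\beta>0$. Let $b$ be its allocation in slot $t$, and put
\[
\beta'=\beta-b,\qquad L=\theta_t+\beta'/k.
\]
Without truncation, \eqref{eq:rule} is equivalent to $y+b=L$. With truncation,
\begin{equation}\label{eq:level}
y+b\le L\quad\text{if } b>0,\qquad\qquad y+b\ge L\quad\text{if }\beta'>0.
\end{equation}
Define $m_1=v_1$. For $t\ge2$, the \emph{present level} is $y+b$, defined when $b>0$, and the \emph{future level} is $m_{t-1}(\beta')$, defined when $\beta'>0$. Let $\mu$ be the largest level that is defined, and set $m_t(\beta)=\ln\E[e^\mu]$. Write $\bar J_t(\beta)$ for the expected energy of the scheduler from slot $t$ onward.

\begin{lemma}\label{lem:compare}
\begin{enumerate}
\item[(a)] $\bar J_t(\beta)\le\beta e^{m_t(\beta)}$.
\item[(b)] If the thresholds do not depend on the queue, then $\bar J_t(\beta)\le\int_0^\beta e^{m_t(z)}dz$.
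\item[(c)] If $\theta_2=\ln\nu_1$, then $m_2=v_2$.
\item[(d)] Fix $t\ge2$, $\beta>0$, $x\ge0$ and $h$. Suppose that for every $y$ each level $\Lambda$ has a \emph{witness}, that is, a point $x'\in[0,x]$ with
\[
\text{(W1)}\quad\Lambda\le v(x')+h,\qquad\qquad\text{(W2)}\quad\Lambda\le y+x-x'+h.
\]
Then $m_t(\beta)\le v_t(x)+h$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Parts (a) and (b) are clear for $t=1$, and we use induction. For (a),
\[
e^y(e^b-1)+\bar J_{t-1}(\beta')\le be^{y+b}+\beta'e^{m_{t-1}(\beta')}\le\beta e^\mu,
\]
where a term with zero coefficient is omitted.

For (b), fix $y$. Then $b$ and $\beta'$ are continuous, nondecreasing, piecewise linear functions of $\beta$. They vanish at $0$, and their slopes sum to one. The derivative of $e^y(e^b-1)+\int_0^{\beta'}e^{m_{t-1}(z)}dz$ in $\beta$ is thus almost everywhere a convex combination of the exponentials of the defined levels, so it is at most $e^\mu$. Integrate and take expectations.

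For (c), we have $L=v_1(\beta')$, and \eqref{eq:level} shows that $\mu$ equals $v_1(\beta)$ if $b=0$, equals $y+\beta$ if $\beta'=0$, and equals $y+b=v_1(\beta')$ otherwise. In each case $\mu=u_2(\beta,y)$.

For (d), the witnesses and \eqref{eq:u} give $\mu\le u_t(x,y)+h$ for every $y$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Layered Distributions}

We first show how a single distribution can present different states in different slots. For each $t=1,\ldots,T$ let \emph{layer} $t$ be a finite list of states $(y_{t,i},w_{t,i})$, each marked good or bad. The weights $w_{t,i}$ are positive and need not sum to one. Layer 1 is the single bad state $(0,1)$. Define
\begin{equation}\label{eq:hat}
\hat J_1(\beta)=e^\beta-1,\qquad
\hat J_t(\beta)=\sum_iw_{t,i}\min_{0\le b\le\beta}\left(e^{y_{t,i}}(e^b-1)+\hat J_{t-1}(\beta-b)\right).
\end{equation}
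For small $\epsilon>0$ put $p_t=\epsilon^{T+1-t}$, $A_{T+1}=1$ and $A_t=A_{t+1}/p_t$. Let $U\in[0,1]$ have a density that is continuous on the real line. The distribution $F_\epsilon$ draws state $i$ of layer $t$ with probability $p_tw_{t,i}$, and then sets
\[
y=\ln A_t+y_{t,i}\pm\epsilon U,
\]
with $+$ for a bad state and $-$ for a good one. With the remaining probability it sets $y=\ln\epsilon-U$. This distribution is smooth.

\begin{lemma}\label{lem:layer}
Under $F_\epsilon$, $\Jopt_T(\beta)\le\hat J_T(\beta)+O(\epsilon)$ as $\epsilon\to0$, uniformly in $0\le\beta\le B$.
\end{lemma}
\begin{IEEEproof}
We show by induction that $\Jopt_t(\beta)\le A_{t+1}(\hat J_t(\beta)+O(\epsilon))$. The minimum in \eqref{eq:dp} is bounded according to what is drawn in slot $t$.
\begin{itemize}
\item For a state of layer $t$, use the allocation of \eqref{eq:hat}. Since $p_tA_t=A_{t+1}$, these states contribute at most $A_{t+1}(\hat J_t(\beta)+O(\epsilon))$.
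\item For a state of a layer $s>t$, send everything. The contribution is $O(p_sA_s)=O(A_{s+1})=O(\epsilon A_{t+1})$.
\item For a state of a layer $s<t$, send nothing. The contribution is $O(p_sA_t)=O(\epsilon A_{t+1})$. This case does not occur when $t=1$.
\item In the remaining case, send everything. The contribution is $O(\epsilon)$, and $A_{t+1}\ge1$.
\end{itemize}
Adding these contributions gives the claim.
\end{IEEEproof}

\subsection{The Construction}

Write $\kappa=\kappa_T$ and $\phi_t=(\kappa+r_t)B$. For $t\ge2$, layer $t$ consists of
\[
\text{the good state }\left(\phi_t-B,\;e^{B-\phi_t}\right)\qquad\text{and the bad state }\left(\phi_t+B/k,\;1\right).
\]

\emph{Energy of the scheduler.} We claim that if the whole packet is unserved at the start of slot $t$, then the expected remaining energy, given the past, is at least $e^{-\epsilon}A_{t+1}(e^B-1)$. For $t=1$ this follows from $\nu_1\ge p_1A_1=A_2$. For $t\ge2$, condition also on $\theta_t$. By \eqref{eq:window}, everything is sent if $y\le\theta_t-B$, and nothing is sent if $y\ge\theta_t+B/k$.

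If $\theta_t\ge\ln A_t+\phi_t$, everything is sent in the good state of layer $t$. This contributes at least
\[
p_te^{B-\phi_t}\cdot A_te^{\phi_t-B-\epsilon}(e^B-1)=e^{-\epsilon}A_{t+1}(e^B-1).
\]
Otherwise nothing is sent in the bad state of layer $t$. By induction this contributes at least $p_te^{-\epsilon}A_t(e^B-1)$, which is the same amount. Hence $\bar J_T(B)\ge e^{-\epsilon}(e^B-1)$.

\emph{Optimal energy.} Sending everything in good states and nothing in the bad states of layers $t\ge2$ shows that $\hat J_t(\beta)\le t(e^\beta-1)$. Let $C=e^{(1-\kappa)B}-1$, so that $\hat J_1(c_1B)=C$. To bound $\hat J_t(c_tB)$, allocate as follows.

In the good state send $(1-\kappa)B$, which leaves $r_tB$. The weight of this state is $e^{(1-\kappa-r_t)B}\ge1$, so its term in \eqref{eq:hat} is at most
\[
C+e^{(1-\kappa-r_t)B}(t-1)(e^{r_tB}-1)\le tC.
\]
In the bad state send $b=(r_t-r_{t-1})B$, which leaves $c_{t-1}B$. If $b>0$, then \eqref{eq:r} gives $\phi_t+B/k+b=(1-\kappa)B$. So the energy spent in this slot is at most $C$.

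Thus $\hat J_t(c_tB)\le\hat J_{t-1}(c_{t-1}B)+(t+1)C$, and
\[
\hat J_T(B)\le\frac{T^2+3T-2}{2}\,C<T^2C\qquad\text{for } T\ge3.
\]
Since $e^B-1\ge e^{\kappa B}C$, Lemma~\ref{lem:layer} gives $R\ge e^{\kappa B}/T^2$ for all sufficiently small $\epsilon$. The choice of $\epsilon$ does not depend on the scheduler. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:adaptive}}\label{app:adaptive}

Write $\kappa=\kappa_T$. We prove that, for $2\le t\le T$ and all $\beta>0$,
\begin{align}
m_t(\beta)&\le v_t(\kappa\beta)+(1-\kappa)\beta,\label{eq:a1}\\
m_t(\beta)&\le v_t(c_t\beta)+\kappa\beta.\label{eq:a2}
\end{align}
For $t=2$ both follow from Lemma~\ref{lem:compare}(c) and \eqref{eq:slope}, because $c_2=1-\kappa$. Let $t\ge3$ and assume both for $t-1$. By \eqref{eq:adaptive}, $L=\min\{L_1,L_2\}$ with
\[
L_1=v(r_t\beta)+\kappa\beta+\beta'/k,\qquad L_2=v(c_t\beta)+\kappa\beta-b/k.
\]
From \eqref{eq:slope}, $r_t\le\kappa$ and $1-c_t\le\kappa$ we get
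\begin{equation}\label{eq:Llow}
L_1\ge v(\kappa\beta')+r_t\beta+\beta'/k,\qquad L_2\ge v(c_t\beta')\ge v(\kappa\beta').
\end{equation}
We apply Lemma~\ref{lem:compare}(d) to each inequality.

\emph{Proof of \eqref{eq:a1}.} Here $x=\kappa\beta$ and $h=(1-\kappa)\beta$, so (W2) reads $\Lambda\le y+\beta-x'$.

For the present level $\Lambda=y+b\le L_1$, take $x'=\min\{\kappa\beta,\beta'\}$. Then (W2) holds because $x'\le\beta'$. If $\beta'\le\kappa\beta$, then (W1) follows from
\[
L_1\le v(\beta')+(r_t\beta-\beta')^++\kappa\beta+\beta'\le v(\beta')+2\kappa\beta\le v(\beta')+h.
\]
If $\beta'>\kappa\beta$, then \eqref{eq:slope} gives
\[
L_1\le v(\kappa\beta)-(\kappa-r_t)\beta/k+\kappa\beta+\beta/k=v(\kappa\beta)+(\kappa+c_t/k)\beta,
\]
and (W1) follows from $c_t/k\le1-2\kappa$. For $k\ge3$ this inequality holds because $c_t\le1$ and $\kappa<1/3$. For $k=2$ it holds because $c_3=\max\{1-\kappa,\frac54-2\kappa\}\le2-4\kappa$.

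For the future level, take $x'=\kappa\beta'$. The hypothesis $\Lambda\le v(\kappa\beta')+(1-\kappa)\beta'$ gives (W1). With \eqref{eq:Llow} and \eqref{eq:level} it also gives $\Lambda\le L+(1-\kappa)\beta'\le y+\beta-x'$, which is (W2).

\emph{Proof of \eqref{eq:a2}.} Here $x=c_t\beta$ and $h=\kappa\beta$, so (W2) reads $\Lambda\le y+(1+r_t)\beta-x'$.

For the present level, take $x'=\min\{c_t\beta,\;r_t\beta+\beta'\}$. Then (W2) holds because $x'\le r_t\beta+\beta'$. Condition (W1) follows from $\Lambda\le L$, since $L_2\le v(c_t\beta)+h$ and $L_1\le v(r_t\beta+\beta')+h$.

For the future level, take $x'=c_{t-1}\beta'$. Hypothesis \eqref{eq:a2} gives (W1). By \eqref{eq:level}, the right side of (W2) is at least
\[
Z=L+r_t\beta+(\kappa-r_{t-1})\beta'.
\]
If $L=L_2$, then $Z\ge v(c_{t-1}\beta')+\kappa\beta'\ge\Lambda$ by \eqref{eq:Llow} and hypothesis \eqref{eq:a2}. If $L=L_1$, then
\[
Z\ge v(\kappa\beta')+\left(2r_t-r_{t-1}+\tfrac1k+\kappa\right)\beta'\ge v(\kappa\beta')+(1-\kappa)\beta'\ge\Lambda
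\]
by \eqref{eq:Llow}, \eqref{eq:r} and hypothesis \eqref{eq:a1}. This completes the induction.

Since $c_T=1$, Lemma~\ref{lem:compare}(a), \eqref{eq:a2} and \eqref{eq:Jbounds} give
\[
R\le\frac{B}{1-e^{-B}}\,e^{\kappa B}\le(1+B)\,e^{\kappa B}.
\]
The factor $1+B$ only increases when $B$ is expressed in bits. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

Let $\delta=B/3$ and $a_t=\ln\rho_t$, and write $a=a_{t-1}$. The recursion \eqref{eq:rho} reads
\[
e^{a_t}=\E[e^{q(y)}],\qquad q(y)=\min\left\{a,\;\frac{a+y}2,\;y+\delta\right\}=\max_{0\le j\le\delta}\min\{a-j,\;y+j\}.
\]
We have $a_t\le v_t(\delta)$ for all $t$. Indeed, equality holds at $t=1$. If $a\le v(\delta)$, then $v(\delta-j)\ge a-j$ by \eqref{eq:slope}, and so $u_t(\delta,y)\ge q(y)$ by \eqref{eq:u}.

For $t\ge2$ and $0\le\beta\le3\delta$ define
\[
\psi_t(\beta)=\begin{cases}\delta+(\beta-\delta)/t,&\beta\le\delta,\\ \delta+(\beta-\delta)/2,&\beta\ge\delta.\end{cases}
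\]
This function is nondecreasing in $t$ and in $\beta$, and
\begin{equation}\label{eq:psi}
\beta-\delta\le\frac{\beta+\delta}2\le\psi_t(\beta)\le\min\left\{2\delta,\;\delta+\frac\beta2\right\}.
\end{equation}
We prove that, for $t\ge2$,
\begin{align}
m_t(\beta)&\le a_t+\psi_t(\beta),&&0<\beta\le3\delta,\label{eq:f1}\\
m_t(\beta)&\le v_t(\beta)+\delta,&&\delta\le\beta\le3\delta.\label{eq:f2}
\end{align}
For $t=2$ we have $m_2=v_2$, and $a_2=v_2(\delta)$ because $v_1$ has slope one. So \eqref{eq:f2} is immediate, and \eqref{eq:f1} follows from $v_2(\beta)-v_2(\delta)\le(\beta-\delta)^+\le\psi_2(\beta)$. Let $t\ge3$ and assume both for $t-1$. By \eqref{eq:fixed}, $L=a+\delta+(\beta'-\delta)/k$. Hence
\begin{equation}\label{eq:Lpsi}
L\le a+\psi_k(\beta')\le L+\beta'/2,
\end{equation}
with equality on the left when $\beta'\le\delta$.

\emph{Proof of \eqref{eq:f1}.} By \eqref{eq:level}, \eqref{eq:Lpsi} and hypothesis \eqref{eq:f1}, each level satisfies
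\[
\Lambda\le a+\psi_k(\beta')\qquad\text{and}\qquad\Lambda\le y+b+\beta'/2.
\]
The first inequality, the average of the two, and the second give, respectively,
\[
\Lambda-a\le\psi_t(\beta),\qquad\Lambda-\frac{a+y}2\le\frac{\delta+\beta}2,\qquad\Lambda-(y+\delta)\le\beta-\delta.
\]
By \eqref{eq:psi}, $\Lambda\le q(y)+\psi_t(\beta)$. Exponentiate and take expectations.

\emph{Proof of \eqref{eq:f2}.} Apply Lemma~\ref{lem:compare}(d) with $x=\beta$, $h=\delta$ and $x'=\max\{\beta',\delta\}$. Since $a\le v(\delta)$,
\[
v(x')+h\ge a+(x'-\delta)/k+\delta\ge L,\qquad y+x-x'+h\ge y+b.
\]
So $x'$ is a witness for every level with $\Lambda\le\min\{L,y+b\}$. This covers the present level. It also covers the future level when $\beta'\le\delta$, because then $\Lambda\le a+\psi_k(\beta')=L\le y+b$.

For the future level with $\beta'>\delta$ we have $x'=\beta'$, and (W1) is hypothesis \eqref{eq:f2}. Hypothesis \eqref{eq:f1} gives $\Lambda\le a+2\delta\le L+\delta\le y+b+\delta$, which is (W2). This completes the induction.

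For $\beta\le\delta$, \eqref{eq:f1} gives $m_T(\beta)\le v_T(\delta)+\delta$. Since $v_T$ is increasing, Lemma~\ref{lem:compare}(b) yields
\[
\bar J_T(B)\le e^\delta\left(\delta e^{v_T(\delta)}+\int_\delta^{3\delta}e^{v_T(z)}dz\right)\le\frac32\,e^\delta\int_\delta^{3\delta}e^{v_T(z)}dz\le\frac32\,e^{B/3}\Jopt_T(B).
\]
This is the claimed bound. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:stat}}\label{app:stat}

Write $\zeta=\zeta_T$ and $\Gamma=\zeta B$. For $t\ge2$ let $d_t=(1-\zeta-\frac1{t-1})^+B$, and for $t\ge1$ let $D_t=\sum_{s=t+1}^Td_s$. By \eqref{eq:zeta}, $0=D_T\le\cdots\le D_1=\Gamma$.

\subsection{Upper Bound}

We prove that, for $1\le t\le T$,
\begin{align}
m_t(\beta)&\le v_t(0)+\beta,&&0<\beta\le B,\label{eq:s1}\\
m_t(\beta)&\le v_t(\beta-D_t)+\Gamma,&&\Gamma\le\beta\le B.\label{eq:s2}
\end{align}
Both are equalities at $t=1$. Let $t\ge2$ and assume both for $t-1$. By Lemma~\ref{lem:opt}, $\theta_t=v(0)$ and $L=v(0)+\beta'/k$. By \eqref{eq:level} and hypothesis \eqref{eq:s1}, each level satisfies
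\[
\Lambda\le v(0)+\beta'\qquad\text{and}\qquad\Lambda\le y+\beta.
\]
So $x'=0$ is a witness for \eqref{eq:s1}. It is also a witness for \eqref{eq:s2} when $\beta'\le\Gamma$, because $D_t\le\Gamma$.

For \eqref{eq:s2} with $\beta'>\Gamma$, take $x'=\beta'-D_{t-1}$, which lies in $[0,\beta-D_t]$. For the future level, (W1) is hypothesis \eqref{eq:s2}. For the present level it follows from $L\le v(x')+D_{t-1}/k$. For both levels, the right side of (W2) is
\[
y+b+d_t+\Gamma\ge v(0)+\beta'/k+(1-1/k)B\ge v(0)+\beta'\ge\Lambda.
\]
This completes the induction. At $t=T$ the two inequalities give $m_T\le v_T+\Gamma$ on $(0,B]$, and Lemma~\ref{lem:compare}(b) gives $R\le e^\Gamma$.

\subsection{Lower Bound}

We may assume that $W(B_0)<\infty$. Put $\phi=B_0+1+\ln(T\,W(B_0))>0$. Use the distribution $F_\epsilon$ of Appendix~\ref{app:lower}, where for $t\ge2$ layer $t$ consists of
\[
\text{the good state }(\phi-B_0,\;1/T)\qquad\text{and the bad state }(\phi+B/k,\;1).
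\]
The product of the total weights of the layers is $M=(1+1/T)^{T-1}<e$. Deferring everything to the last slot gives $\hat J_T(B_0)\le M(e^{B_0}-1)$.

Suppose that the thresholds assigned to $F_\epsilon$ satisfy $\theta_t\ge\ln A_t+\phi$ for some $t\ge2$, and take the largest such $t$. With probability $1/(TA_t)$, each slot $s>t$ draws the bad state of layer $s$, and slot $t$ draws the good state of layer $t$. On this event a packet of size $B_0$ is sent entirely in slot $t$. Hence
\[
\bar J_T(B_0)\ge\frac{e^{\phi-B_0-\epsilon}}{T}(e^{B_0}-1)=e^{1-\epsilon}\,W(B_0)(e^{B_0}-1).
\]
For small $\epsilon$, Lemma~\ref{lem:layer} then gives a loss above $W(B_0)$, which is a contradiction.

So for small $\epsilon$ we have $\theta_t<\ln A_t+\phi$ for all $t\ge2$. With probability $1/A_1$, every slot draws the bad state of its own layer, and a packet of size $B$ is then sent entirely in slot 1. Hence $\bar J_T(B)\ge e^B-1$.

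In \eqref{eq:hat}, send $d_t$ in each slot $t\ge2$ and $(1-\zeta)B$ in slot 1, regardless of the states. Before weighting, each slot costs at most $e^\phi(e^{(1-\zeta)B}-1)$. Therefore
\[
\hat J_T(B)\le MTe^\phi\left(e^{(1-\zeta)B}-1\right)<8T^2e^{B_0}\,W(B_0)\left(e^{(1-\zeta)B}-1\right).
\]
Lemma~\ref{lem:layer} now gives $W(B)\ge e^{\zeta B-B_0}/(8T^2W(B_0))$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:moments}}\label{app:moments}

We first construct two discrete distributions $F_1$ and $F_2$ for $Y=1/g$. Let $H$ be large, and put $h_j=H^{3^j}$ for $j\ge0$ and $S=h_1+\cdots+h_{T-1}$. Implied constants depend only on $T$, $B$ and $N$. Both distributions have mass $1/H$ at $H^2$. In addition,
\begin{itemize}
\item $F_1$ has mass $S^{-2}$ at $S^3$;
\item $F_2$ has mass $h_j^{-2}$ at $h_j^3$, for $j=1,\ldots,T-1$.
\end{itemize}
The remaining mass lies on $\{1,\ldots,N+1\}$, and for $F_2$ it is spread evenly.

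\emph{Matching the moments.} The additional atoms contribute $S$ to $\E[Y]$ under both distributions. For $\sigma\in\{0,\frac12,\ldots,\frac1N\}$ their contributions to $\E[Y^\sigma]$ tend to zero as $H\to\infty$. The matrix $(i^\sigma)$ with $1\le i\le N+1$ and $\sigma\in\{0,1,\frac12,\ldots,\frac1N\}$ is nonsingular, because a nonzero linear combination of $N+1$ distinct powers has at most $N$ positive zeros. So the total mass and all $N$ moments can be matched by giving $F_1$ masses on $\{1,\ldots,N+1\}$ that differ by $o(1)$ from those of $F_2$. These masses are positive for large $H$.

\emph{The recursion \eqref{eq:omega}.} Under $F_1$ we have $\omega_2=O(S)$. Then $\omega_3\le O(H)+S^{-2}\omega_2=O(H)$, and
\[
\omega_{T+1}\le\omega_4\le N+1+(H^{-1}+S^{-2})\,\omega_3=O(1).
\]
Under $F_2$ we have $h_{T-1}\le\omega_2=O(h_{T-1})$. Suppose that $h_{j+1}\le\omega_t=O(h_{j+1})$, where $j=T-t\ge0$. In $\omega_{t+1}=\E[\min\{Y,\omega_t\}]$, the additional atoms of index above $j$ contribute $O(1/h_{j+1})$, and all other atoms contribute $O(h_j)$. If $j\ge1$, atom $j$ lies at $h_{j+1}\le\omega_t$ and contributes exactly $h_j$. By induction, $\omega_T\ge H^3$ and $\omega_{T+1}=O(H)$ under $F_2$.

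\emph{Smoothing.} Multiply $Y$ by an independent factor in $[1,2]$ whose density is continuous on the real line, using the same factor for both distributions. They become smooth, their moments remain equal, and each $\omega_t$ is multiplied by a number in $[1,2]$. By \eqref{eq:Jbounds}, $\Jopt_T(B)=O(1)$ under $F_1$. Under $F_2$, $\Jopt_T(B)=O(H)$ and $\Jopt_{T-1}(B/2)\ge BH^3/2$.

\emph{The first decision.} Condition on the event, of probability $1/H$, that slot $T$ draws the atom $H^2$. The conditional distribution of $b_T$ is the same under $F_1$ and $F_2$. If $b_T\ge B/2$ with conditional probability at least $1/2$, then the expected energy under $F_1$ is at least $BH/4$. Otherwise more than $B/2$ remains with conditional probability at least $1/2$, and the expected energy under $F_2$ is at least $BH^2/4$. In either case the loss on one of the distributions is at least a constant times $H$, which exceeds $K$ for large $H$. The statement about Suboptimal~I and~II follows by taking $N=T-1$. \hfill$\blacksquare$

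\end{document}
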